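\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A Discrete Stam Inequality on the Square Lattice and Power-Law Fidelity Correlations at Large Finite Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stam's convolution inequality and its matrix form are proved by dividing a shift into fractions, which cannot be done for integer-valued random variables. We show that the matrix form survives on the square lattice. Let the edges carry independent integer currents whose discrete Fisher information is at most $\eps$, where $\eps$ is below an absolute constant. Then the information that the net charges carry about the transfer of one unit from $b$ to $a$ is at most $(1+O(\sqrt\eps))\eps$ times the effective resistance. Moreover, the Bhattacharyya coefficient of the transfer, known as the fidelity correlator, is at least $\frac12|a-b|^{-(1+O(\sqrt\eps))\eps/(8\pi)}$. We deduce that this correlator decays exponentially at small times and lies between two power laws at all large finite times, as predicted for strong-to-weak symmetry breaking in two dimensions. This holds for the rotor model, and for the symmetric exclusion process started from the checkerboard or any deterministic configuration without arbitrarily large constant squares. For the rotor model we find the exponent to leading order at large times.
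\end{abstract}

\section{Introduction}
The Fisher information of a real random variable $X$ with density $f$ is
\begin{align}
\label{eq_fisher}
I(X)\eqdef 4\int_\R \biggl(\frac{d}{dx}\sqrt{f(x)}\biggr)^2\mathrm{d}x .
\end{align}
For independent $X_1$ and $X_2$, Stam's convolution inequality \cite{stam} states that
\begin{align}
I(X_1+X_2)\leq \alpha^2 I(X_1)+(1-\alpha)^2I(X_2),\qquad \alpha\in\R. \nonumber
\end{align}
It has a matrix form \cite{zamir}. If $S=AX$ and the coordinates $X_e$ are independent, then the Fisher information of $S$ in a direction $g$ satisfies
\begin{align}
\label{eq_zamir}
I(S;g)\leq \sum_e j_e^2\, I(X_e)\qquad\text{for every real } j \text{ with } Aj=g .
\end{align}
Indeed, a shift of $S$ by $g$ is produced by shifting each $X_e$ by $j_e$.

Following \cite{sanchez}, Nishiyama \cite{nishiyama} replaced the derivative in (\ref{eq_fisher}) by a difference. He showed that the resulting discrete Fisher information (DFI) bounds the variance and the entropy power of one random variable from below. Kagan \cite{kagan} proved a convolution inequality for a single sum, using a $\chi^2$-type discretization. For a system of overlapping sums, the argument for (\ref{eq_zamir}) allows only integer vectors $j$, and the loss can be large. Suppose that the $X_e$ are currents on the edges of $\Z^2$, that $S$ is the field of net charges, and that $g$ moves one unit over a distance $r$. The best real $j$ has squared norm of order $\log r$, whereas every integer $j$ has squared norm at least $r$.

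The same gap underlies a question in physics. The DFI of $S$ in the direction $g$ equals $8(1-\rho)$, where $\rho$ is the Bhattacharyya coefficient of $S$ and $S+g$. This coefficient is the fidelity correlator, the order parameter of strong-to-weak spontaneous symmetry breaking \cite{lessa}. From replica field theory and simulations, Hauser et al.\ \cite{hauser} predicted a transition of Berezinskii--Kosterlitz--Thouless type at a finite time in two dimensions: the decay of $\rho$ in $r$ should change from exponential to algebraic. Their two purely dissipative models are a rotor model and the symmetric exclusion process. See also \cite{sala,yang}.

A general power-law upper bound is given in \cite{mw}. To our knowledge, a power-law lower bound has not been proved for either model. The closest rigorous results are the theorem of Fr\"ohlich and Spencer \cite{fs} and its extensions to certain disordered media \cite{gs,deg}, and, in dimension at least three, the results of \cite{abbe,garbanspencer} on group synchronization. They concern other correlation functions.

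This paper proves (\ref{eq_zamir}) for the DFI on the square lattice, with a common small bound on the DFI of the currents and an asymptotically optimal constant. It also proves a multiplicative version for two points, and derives the algebraic phase of both models. The currents need not be symmetric or log-concave, and no moment is assumed.

The square root in (\ref{eq_fisher}) is what makes the proof work. The Fourier transform of $\sqrt p$ turns a current of small DFI into a small random angle, and small angles can be averaged with fractional weights once their vortices have been located. This change of viewpoint is an elementary form of the covariant phase measurement \cite{holevo} and of the duality of channels \cite{renes}. We remove neutral clusters of vortices scale by scale, an idea taken from \cite{fs,bh}. The vortices are detected by a majority vote over annuli, which requires only second moments.

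\section{Definition}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is shown by a subscript.

\subsection{The square lattice}
The edges of $\Z^2$ point in the positive coordinate directions. We identify an edge with its midpoint and a face with its center. We write $|\cdot|$ for the maximum norm, $B(x,R)$ for its closed balls and $|\cdot|_2$ for the Euclidean norm. The $\ell^2$ inner product and norm of fields are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

For a function $f$ on vertices, $\nabla f(e)$ is its increment along $e$. For a field $j$ on edges, the adjoint $\nabla^*j(x)$ is the net inflow at the vertex $x$, and $\partial j(x)$ is the counterclockwise circulation around the face $x$. Thus $\partial\nabla=0$, and $\partial^*f(e)$ is the value of $f$ on the left of $e$ minus its value on the right. Every finitely supported $j$ with $\nabla^*j=0$ equals $\partial^*f$ for some finitely supported $f$.

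\subsection{Transfers and their energy}
A \emph{transfer} is a finitely supported $g:\Z^2\to\Z$ with sum zero. Its energy is
\begin{align}
\mathcal{E}(g)\eqdef\inf\{\|j\|^2: j \text{ real and finitely supported},\ \nabla^*j=g\}. \nonumber
\end{align}
Minimizing sequences converge in $\ell^2$ to the unique $j_g\in\ell^2$ with $\nabla^*j_g=g$ and $\partial j_g=0$.

Throughout, $a\neq b$ are vertices, $r\eqdef|a-b|$ and $d(e)\eqdef\min(|e-a|,|e-b|)$. For $g=\delta_a-\delta_b$, the energy is the effective resistance between $a$ and $b$. The potential kernel of $\nabla^*\nabla$ has the expansion $\frac1{2\pi}\log|x|_2+\mathrm{const}+O(|x|^{-2})$ \cite[Section 4.4]{ll}, so for this $g$
\begin{align}
\label{eq_current}
\mathcal{E}(g)=\frac1\pi\log r+O(1),\qquad |j_g(e)|\leq C\min\biggl(\frac1{d(e)},\frac r{d(e)^2}\biggr).
\end{align}

\subsection{Discrete Fisher information and fidelity correlator}
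For a probability mass function (pmf) $p$ on $\Z$, we use the two-sided form of the DFI of \cite{nishiyama}:
\begin{align}
I_d(p)\eqdef4\sum_{n\in\Z}\bigl(\sqrt{p(n+1)}-\sqrt{p(n)}\bigr)^2=8\Bigl(1-\sum_{n\in\Z}\sqrt{p(n)p(n+1)}\Bigr). \nonumber
\end{align}
The Bhattacharyya coefficient of two discrete random variables is $\BC(U,V)\eqdef\sum_u\sqrt{P(U=u)P(V=u)}$. By the Cauchy--Schwarz inequality, it is jointly concave in the two laws, and it does not decrease when one map is applied to both variables. For a random field $S:\Z^2\to\Z$ and a transfer $g$, let
\begin{align}
\rho_S(g)\eqdef\inf_{F\subset\Z^2\text{ finite}}\BC\bigl(S|_F,(S+g)|_F\bigr),\qquad I_d(S;g)\eqdef8\bigl(1-\rho_S(g)\bigr). \nonumber
\end{align}
The fidelity correlator is $\rho_S(a,b)\eqdef\rho_S(\delta_a-\delta_b)$. For diagonal states it is the quantity in \cite[Eq.~(5)]{hauser}, taken here in infinite volume.

\subsection{Currents of small DFI}
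An \emph{$\eps$-current} is a family $X=(X_e)$ of independent integer-valued random variables, indexed by the edges, whose pmfs satisfy $I_d(p_e)\leq\eps$.

We also allow the $p_e$ to be independent random pmfs with $E[I_d(p_e)]\leq\eps$. In that case $\rho_S$ is computed conditionally on $(p_e)$ and then averaged.

\subsection{The two models}
Each edge has an independent Poisson clock of rate $1$, and the initial configuration $S_0$ is deterministic.

In the \emph{rotor model}, $S_t(x)\in\Z$. When a clock rings, one unit crosses its edge in a uniformly random direction.

In the \emph{symmetric exclusion process}, $S_t(x)\in\{0,1\}$. When a clock rings, the values at the two ends of its edge are swapped.

In both cases we write $\rho_t$ for $\rho_{S_t}$.

\section{Main Results}
\subsection{Inequalities for the DFI and the fidelity correlator}
There is an absolute constant $\eps_0>0$ for which the next two theorems hold.

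\begin{theorem}(Discrete Stam inequality on the square lattice)
\label{th_stam}
Let $X$ be an $\eps$-current with $\eps\leq\eps_0$, and let $S=\nabla^*X$.

Then, for every transfer $g$,
\begin{align}
I_d(S;g)\leq(1+C\sqrt\eps)\,\eps\,\mathcal{E}(g).
\end{align}
\end{theorem}

\begin{theorem}(Power-law lower bound)
\label{th_power}
Let $X$ be an $\eps$-current with $\eps\leq\eps_0$, and let $S=\nabla^*X$.

Then, for all $a\neq b$,
\begin{align}
\rho_S(a,b)\geq\frac12\,r^{-(1+C\sqrt\eps)\eps/(8\pi)}.
\end{align}
\end{theorem}

\begin{theorem}(Rotor model)
\label{th_rotor}
There is an absolute constant $t_0$ such that, for all $t\geq t_0$ and $a\neq b$,
\begin{align}
\frac12\,r^{-(1+C/\sqrt t)/(8\pi t)}\leq\rho_t(a,b)\leq C_t\,r^{-1/(8\pi t)}.
\end{align}
Furthermore, $t\,I_d(S_t;g)\to\mathcal{E}(g)$ as $t\to\infty$ for every transfer $g$.
\end{theorem}
The currents of this model have DFI at most $(1+o(1))/t$. Hence the leading constants in Theorems \ref{th_stam} and \ref{th_power} cannot be lowered.

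\begin{theorem}(Symmetric exclusion process)
\label{th_sep}
Let $\gamma>0$ and let $R_0\geq2$ be an integer. Suppose that $S_0$ takes both values on every $R_0\times R_0$ square.

Then there is $t_1=t_1(\gamma,R_0)$ such that, for all $t\geq t_1$ and all $a,b$ with $r\geq t$,
\begin{align}
t^{-1}r^{-\gamma}\leq\rho_t(a,b)\leq C_t\,r^{-1/(8\pi t)}.
\end{align}
\end{theorem}

The upper bounds come from the following proposition. Its proof adapts the classical arguments of \cite{ms} and \cite{dklp}, and its first bound is an explicit instance of the power-law decay in \cite{mw}.

\begin{prop}(Upper bounds)
\label{prop_upper}
For both models, every deterministic $S_0$ and every $t>0$,
\begin{align}
\rho_t(a,b)\leq C_t\,r^{-1/(8\pi t)}\qquad\text{and}\qquad\rho_t(a,b)\leq2(64t)^{r/4}.
\end{align}
\end{prop}
Thus the decay is exponential for $t<1/64$, and it becomes algebraic after a finite time in the settings of Theorems \ref{th_rotor} and \ref{th_sep}.

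\subsection{Proofs of main results}
We begin with two lemmas on fields of angles $\xi=(\xi_e)$, $\xi_e\in\R/\Z$. Angles are represented in $[-\frac12,\frac12)$. A function of $\xi$ is \emph{invariant} if it is unchanged by $\xi\mapsto\xi+\nabla\theta$ for every $\theta:\Z^2\to\R$. For instance, $\partial\xi \bmod 1$ is invariant.

Given an $\eps$-current, let the $\xi_e$ be independent with densities
\begin{align}
u\mapsto E\Bigl|\sum_{n\in\Z}\sqrt{p_e(n)}\,e^{2\pi i nu}\Bigr|^2, \nonumber
\end{align}
where the expectation is over $p_e$. These densities are even, and Parseval's identity gives $E[\cos2\pi\xi_e]=1-E[I_d(p_e)]/8$. Hence $E[\sin^2\pi\xi_e]\leq\eps/16$, and so
\begin{align}
\label{eq_angle}
E[\sin^22\pi\xi_e]\leq\eps/4,\qquad E[\xi_e^2]\leq\eps .
\end{align}

\begin{lemma}(Duality)
\label{lem_dual}
Let $S=\nabla^*X$, and let $z$ be a finitely supported integer field on edges. Let $G$ be an invariant measurable function of finitely many angles with $|G|\leq1$.

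Then,
\begin{align}
\rho_S(\nabla^*z)\geq\bigl|E\bigl[G(\xi)e^{2\pi i\ip z\xi}\bigr]\bigr|. \nonumber
\end{align}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_dual}}\\
It suffices to treat deterministic $p_e$, since the random case follows by averaging. Put $g=\nabla^*z$ and fix a finite $F$. Choose a finite set of edges $\Lambda$ that contains $\supp z$, the edges used by $G$ and all edges touching $F$.

On $\Z^\Lambda$, let $\Phi(x)=\prod_{e\in\Lambda}\sqrt{p_e(x_e)}$, and let $\Phi_s$ be its restriction to $\{x:\nabla^*x=s\}$, where $x$ is extended by zero. Let $U$ be the contraction of $\ell^2(\Z^\Lambda)$ that multiplies the Fourier transform by $G(u)e^{2\pi i\ip zu}$. By Parseval's identity, the expectation in the lemma is $\ip{U\Phi}\Phi$.

Invariance gives $\widehat G(y)=e^{2\pi i\ip{\nabla^*y}\theta}\widehat G(y)$ for all $\theta$. Hence $\widehat G(y)=0$ unless $\nabla^*y=0$, and $U\Phi_s$ is supported on $\{\nabla^*x=s+g\}$. Therefore
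\begin{align}
|\ip{U\Phi}\Phi|\leq\sum_s\|\Phi_s\|\,\|\Phi_{s+g}\|=\BC\bigl(\nabla^*(X1_\Lambda),\nabla^*(X1_\Lambda)+g\bigr). \nonumber
\end{align}
Restriction to $F$ does not decrease the right side, and $\nabla^*(X1_\Lambda)=S$ on $F$. \hfill$\square$

\medskip
A field is \emph{$L$-local} if its value at each edge or face $x$ is a bounded measurable function of the $\xi_e$ with $|e-x|\leq L$. Its restrictions to sets more than $2L$ apart are independent. For an $L$-local field $\zeta$ on edges with $L\geq1$, this yields
\begin{align}
\label{eq_cov}
\mathrm{Var}\ip j\zeta\leq CL^2\sup_eE[\zeta_e^2]\,\|j\|^2 .
\end{align}
Define scales $L_\ell=4^{n_\ell}$ by $n_0=32$ and $n_{\ell+1}=n_\ell+\lfloor n_\ell/2\rfloor+3$. They satisfy
\begin{align}
\label{eq_scales}
L_\ell^{3/2}\leq L_{\ell+1}\leq L_\ell^{8/5}.
\end{align}
Put $\psi(u)=\frac1{2\pi}\sin2\pi u$. In the next lemma, $v_\ell$ records the vortices that are still undetected at scale $L_\ell$.

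\begin{lemma}(Removal of vortices)
\label{lem_unwrap}
Let the $\xi_e$ be independent and symmetric with $E[\xi_e^2]\leq\eps\leq\eps_0$.

Then, for every $\ell\geq0$, there are a centered real field $\eta_\ell$ on edges and an integer field $v_\ell$ on faces, both $L_\ell$-local, with the following properties.
\begin{enumerate}
\item[(a)] The fields $\eta_\ell-\xi\bmod1$ and $Q_\ell\eqdef\partial\eta_\ell+v_\ell$ are invariant. The second is not reduced modulo $1$.
\item[(b)] $|v_\ell|\leq L_\ell^5$ and $P(v_\ell(x)\neq0)\leq C_1\eps^2L_\ell^{-32}$ for every face $x$.
\item[(c)] For every finitely supported $j$,
\begin{align}
\|\ip j{\eta_0-\psi(\xi)}\|_{L^2}\leq C_2\eps\|j\|,\qquad\|\ip j{\eta_{\ell+1}-\eta_\ell}\|_{L^2}\leq C_2\eps L_{\ell+1}^{-1}\|j\|. \nonumber
\end{align}
\end{enumerate}
Here $C_1,C_2\geq1$ are absolute constants.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_unwrap}}\\
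\emph{Step 1: the first scale.}
Let $x$ and $y$ be the faces on the left and right of $e$. Modulo $1$, write $\partial\xi(x)=\xi_e+U$ and $-\partial\xi(y)=\xi_e+V$, with $U,V\in[-\frac12,\frac12)$. The variables $\xi_e,U,V$ are independent, and $E[U^2],E[V^2]\leq9\eps$.

Let $W$ be the one of $U,V$ for which $\xi_e+W$ is closer to $\Z$, with $W=U$ in case of a tie. Let $W'$ be the other. Then $\xi_e+W\bmod1$ is invariant, and $|W|\leq2|\xi_e|+|W'|$. With $h(u)=u-\psi(u)$, define
\begin{align}
\tilde\eta_e\eqdef\xi_e-h(\xi_e+W)=\psi(\xi_e)+\zeta_e,\qquad\zeta_e\eqdef h(\xi_e)-h(\xi_e+W). \nonumber
\end{align}
Since $h(u+1)=h(u)+1$, the field $\tilde\eta-\xi\bmod1$ is invariant. Since $0\leq h'(u)\leq\min(2,2\pi|u|)$, we have $|\zeta_e|\leq1$ and
\begin{align}
|\zeta_e|\leq2\pi|W|(|\xi_e|+|W|)\leq6\pi\bigl(|\xi_eU|+|\xi_eV|+|UV|\bigr). \nonumber
\end{align}
Hence $E[\zeta_e^2]\leq C\eps^2$.

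Let $\eta_0=\tilde\eta-E[\tilde\eta]$, and let $v_0(x)$ be the integer for which $\partial\tilde\eta(x)+v_0(x)\in[-\frac12,\frac12)$. Both fields are $2$-local. Property (a) holds because $\partial\tilde\eta\bmod1$ is invariant. Symmetry gives $\eta_0-\psi(\xi)=\zeta-E[\zeta]$, so the first bound in (c) follows from (\ref{eq_cov}).

We have $|v_0|\leq6$. If $v_0(x)\neq0$, then $|\partial\tilde\eta(x)|\geq\frac12$. As $|\psi(u)|\leq\min(|u|,\frac16)$, either some edge of $x$ has $|\zeta_e|\geq\frac1{24}$ or two edges of $x$ have $|\xi_e|\geq\frac1{18}$. This has probability at most $C\eps^2$, which gives (b) and fixes $C_1$.

\emph{Step 2: the vote.}
Suppose that the fields have been constructed up to level $\ell$. We drop the index $\ell$ and mark the next level by a prime. Put $M=\lfloor n_\ell/2\rfloor\geq16$ and $D=2\cdot4^ML$, so that $L'=32D\leq4^{4M}$. By (c) at the earlier levels, and since $\eps_0$ is small,
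\begin{align}
\label{eq_apriori}
E[\ip j\eta^2]\leq4\eps\|j\|^2 .
\end{align}
For a face $x$ and $1\leq m\leq M$, let $R_m=4^mL$ and
\begin{align}
f_{x,m}(y)\eqdef\min\bigl(1,(2-|y-x|/R_m)_+\bigr). \nonumber
\end{align}
The field $\partial^*f_{x,m}$ is supported on the annulus $R_m<|e-x|<2R_m$, and its squared norm is $12$. The $m$-th \emph{vote} at $x$ is the nearest integer, with ties rounded up, to
\begin{align}
\ip{f_{x,m}}Q=\ip{\partial^*f_{x,m}}\eta+\ip{f_{x,m}}v. \nonumber
\end{align}
If more than half of the votes at $x$ share a value of modulus at most $9L^7$, let $q(x)$ be this value. Otherwise let $q(x)=0$.

Call $x$ \emph{noisy} if $|\ip{\partial^*f_{x,m}}\eta|\geq\frac12$ for at least $M/4$ values of $m$. These $M$ events are independent, because the annuli are at least $8L$ apart. By (\ref{eq_apriori}), each has probability at most $192\eps$. For small $\eps_0$ we obtain
\begin{align}
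\label{eq_noisy}
P(x\text{ is noisy})\leq2^M(192\eps)^{M/4}\leq\eps^2(3072^2\eps)^{M/8}\leq\eps^2L'^{-35}.
\end{align}

\emph{Step 3: the new fields.}
Order the faces lexicographically. Call $x$ a \emph{leader} if it is the first face of $\supp q$ in $B(x,3D)$. Let $\bar q$ equal $q$ at the leaders and $0$ elsewhere, and let $w=v-\bar q$. The field $\bar q$ is a function of $Q$, so it is invariant. The field $w$ is $5D$-local, and $|w|\leq10L^7\leq L'^5$.

An \emph{island} is a nonempty subset of $\supp w$ that has diameter at most $3D$, is more than $3D$ away from the rest of $\supp w$, and on which $w$ sums to zero. Islands are disjoint. The values of $w$ on $B(y,6D)$ determine whether $y$ lies in an island, and in which one.

For each face $y$ of an island, join $y$ to the first face $y_0$ of that island by a dual path that runs first horizontally and then vertically. Put $\pm w(y)$ on the edges that the path crosses, with signs chosen so that the circulation of this field is $w(y)(\delta_y-\delta_{y_0})$. Let $\kappa$ be the sum of all these integer fields. Then $\partial\kappa$ equals $w$ on the islands and $0$ elsewhere. Define
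\begin{align}
\eta'\eqdef\eta+\kappa-E[\kappa],\qquad v'\eqdef w-\partial\kappa. \nonumber
\end{align}
These fields are $L'$-local, and $|v'|\leq L'^5$. Property (a) holds because $\kappa$ is integer-valued and $Q'=Q-\bar q-\partial E[\kappa]$.

\emph{Step 4: an isolated group of vortices disappears.}
We claim that if $v'(x)\neq0$, then $B(x,8D)$ contains a noisy face or two faces of $\supp v$ more than $2L$ apart.

Assume that it contains neither. Then $T=\supp v\cap B(x,8D)$ has diameter at most $2L$, and $q_0=\sum_Tv$ satisfies $|q_0|\leq9L^7$. Let $y\in B(x,7D)$. The functions $f_{y,m}$ vanish at distance $D$ or more from $y$, so they meet $\supp v$ only in $T$. The distances from $y$ to the faces of $T$ lie in an interval of length $2L$, which meets at most one of the intervals $(R_m,2R_m)$. Hence $\ip{f_{y,m}}v\in\{0,q_0\}$ for all but at most one $m$. Since $y$ is not noisy and $M/4+1\leq M/2$, we get
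\begin{align}
q(y)\in\{0,q_0\},\qquad q(y)=0\ \text{ if }\dist(y,T)\geq D,\qquad q(y)=q_0\ \text{ if }y\in T. \nonumber
\end{align}
Let $T^+=\{y:\dist(y,T)<D\}$. It has diameter at most $3D$. It contains $x$, because $v'(x)\neq0$ implies $w(x)\neq0$. Thus $T^+\subset B(x,3D)$. If $q_0=0$, there is no leader in $B(x,7D)$. If $q_0\neq0$, there is exactly one, and it lies in $T^+$. In both cases $\supp w\cap B(x,7D)$ is contained in $T^+$, and $w$ sums to zero on it. So $x$ belongs to an island and $v'(x)=0$, a contradiction.

\emph{Step 5: estimates.}
The ball $B(x,8D)$ has at most $L'^2$ faces. By Step 4, (\ref{eq_scales}) and (\ref{eq_noisy}),
\begin{align}
P(v'(x)\neq0)\leq L'^4\bigl(C_1\eps^2L'^{-20}\bigr)^2+\eps^2L'^{-33}\leq C_1\eps^2L'^{-32}, \nonumber
\end{align}
provided that $C_1\eps_0^2\leq1$. This is (b).

Next, $|\kappa_e|\leq L'^7$, and $\kappa_e=0$ unless $B(e,4D)$ contains a noisy face or a face of $\supp v$. The latter event has probability at most $2C_1\eps^2L'^{-18}$. Hence $E[\kappa_e^2]\leq2C_1\eps^2L'^{-4}$, and (\ref{eq_cov}) gives (c). The constant $C_2$ obtained here depends only on $C_1$. Therefore $\eps_0$ can be chosen last, so that (\ref{eq_apriori}) holds at every level. \hfill$\square$

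\medskip
\noindent\textbf{Proof of Theorem \ref{th_stam}}\\
By Lemma \ref{lem_unwrap}(c), the limit $Y(j)\eqdef\lim_\ell2\pi\ip j{\eta_\ell}$ exists in $L^2$. It is centered and linear in $j$, and it extends by continuity to all $j\in\ell^2$. With (\ref{eq_angle}), we have
\begin{align}
\label{eq_Y}
E[Y(j)^2]\leq\frac{\eps'}4\|j\|^2,\qquad\|Y(j)-2\pi\ip j{\eta_\ell}\|_{L^2}\leq C\eps L_{\ell+1}^{-1}\|j\|,
\end{align}
where $\eps'=(1+C\sqrt\eps)\eps$.

Choose a finitely supported integer field $z$ with $\nabla^*z=g$. Any finitely supported real $j$ with $\nabla^*j=g$ has the form $j=z+\partial^*f$, with $f$ finitely supported. By Lemma \ref{lem_unwrap}(a), the function
\begin{align}
G_\ell\eqdef\exp\bigl(2\pi i\ip z{\eta_\ell-\xi}+2\pi i\ip f{Q_\ell}\bigr) \nonumber
\end{align}
is invariant. It depends on finitely many angles, and
\begin{align}
G_\ell\,e^{2\pi i\ip z\xi}=\exp\bigl(2\pi i\ip j{\eta_\ell}+2\pi i\ip f{v_\ell}\bigr). \nonumber
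\end{align}
By Lemma \ref{lem_unwrap}(b), $P(\ip f{v_\ell}\neq0)\to0$. We apply Lemma \ref{lem_dual}, let $\ell\to\infty$, and then let $j\to j_g$. This gives
\begin{align}
\label{eq_key}
\rho_S(g)\geq\bigl|E\bigl[e^{iY(j_g)}\bigr]\bigr|.
\end{align}
The right side is at least $1-\frac12E[Y(j_g)^2]\geq1-\eps'\mathcal{E}(g)/8$, which proves the theorem. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_power}}\\
Let $g=\delta_a-\delta_b$ and $n=\lceil\log_2r\rceil$. For $-1\leq k\leq n$, let $j_k$ be the restriction of $j_g$ to $\{d(e)<2^k\}$. Thus $j_{-1}=0$. Let $j_{n+1}=j_g$ and $\Delta_k=j_k-j_{k-1}$. By (\ref{eq_current}), $\|\Delta_k\|\leq C$ for $0\leq k\leq n+1$. Put
\begin{align}
\Psi_k\eqdef E\bigl[e^{iY(j_k)}\bigr],\qquad\Theta_k\eqdef E\bigl[e^{iY(\Delta_k)}\bigr],\qquad\mu_k\eqdef1-\frac{\eps'}8\|\Delta_k\|^2. \nonumber
\end{align}
Then $|\Theta_k|\geq\mu_k$. We claim that
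\begin{align}
\label{eq_decouple}
|\Psi_k-\Psi_{k-1}\Theta_k|\leq C\sqrt\eps\,2^{-k/4},\qquad 0\leq k\leq n+1.
\end{align}
Let $R=2^{k/3}$. If $R<L_0$, then $k$ is bounded and all three expectations are $1+O(\eps)$. Otherwise choose $\ell$ with $L_\ell\leq R<L_{\ell+1}$, and make two changes in the three expectations.

First, replace $Y(\cdot)$ by $2\pi\ip\cdot{\eta_\ell}$. By (\ref{eq_Y}), the error is at most $C\eps R^{-1}\sqrt{k+1}$. Second, delete from $\Delta_k$ the edges with $d(e)\leq2^{k-1}+2R$. There are at most $CR2^k$ of them, and $|j_g|\leq C2^{-k}$ on each. The deleted part has squared norm at most $CR2^{-k}=CR^{-2}$, so the error is at most $C\sqrt\eps R^{-1}$. The two remaining supports are more than $2L_\ell$ apart, and the expectation now factorizes. This proves (\ref{eq_decouple}).

Let $\Pi_k=\mu_0\cdots\mu_k$ and $\Pi_{-1}=1$. For small $\eps_0$ we have $\Pi_k\geq2^{-(k+1)/8}$, so (\ref{eq_decouple}) yields
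\begin{align}
\frac{|\Psi_k|}{\Pi_k}\geq\frac{|\Psi_{k-1}|}{\Pi_{k-1}}-C\sqrt\eps\,2^{-k/8}. \nonumber
\end{align}
We sum over $k$ and use $\sum_k\|\Delta_k\|^2=\mathcal{E}(g)$ to obtain
\begin{align}
|\Psi_{n+1}|\geq(1-C\sqrt\eps)\,\Pi_{n+1}\geq(1-C\sqrt\eps)\exp\Bigl(-(1+C\eps)\frac{\eps'}8\mathcal{E}(g)\Bigr). \nonumber
\end{align}
The theorem now follows from (\ref{eq_key}) and (\ref{eq_current}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop_upper}}\\
Let $\varphi(u)=e^{|u|}-1-|u|$. For a finitely supported $f$ on vertices, we have
\begin{align}
\label{eq_mgf}
\log E\bigl[e^{\pm\ip f{S_t-E[S_t]}}\bigr]\leq t\sum_e\varphi(\nabla f(e)).
\end{align}
For the rotor model, the left side equals $t\sum_e(\cosh\nabla f(e)-1)$. For the exclusion process, let $f_s=e^{-(t-s)\nabla^*\nabla}f$. Then $\ip{f_s}{S_s}$ is a martingale, and a ring of $e$ changes it by at most $|\nabla f_s(e)|$. The associated exponential supermartingale bounds the left side by $\int_0^t\sum_e\varphi(\nabla f_s(e))\,\mathrm{d}s$. Since $\varphi$ is convex and $\nabla f_s$ is an average of translates of $\nabla f$, we get (\ref{eq_mgf}).

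The Cauchy--Schwarz inequality gives $\BC(U,V)^2\leq E[e^{\ip fU}]\,E[e^{-\ip fV}]$. Hence
\begin{align}
\label{eq_chernoff}
\rho_t(g)\leq\exp\Bigl(-\frac12\ip fg+t\sum_e\varphi(\nabla f(e))\Bigr).
\end{align}
Take $g=\delta_a-\delta_b$ and $f=\bar f/(2t)$, where
\begin{align}
2\pi\bar f(x)\eqdef\log_+\frac r{3(1+|x-a|_2)}-\log_+\frac r{3(1+|x-b|_2)}. \nonumber
\end{align}
Both $\ip{\bar f}g$ and $\|\nabla\bar f\|^2$ equal $\frac1\pi\log r+O(1)$, and $\sum_e|\nabla\bar f(e)|^3\leq C$. As $\varphi(u)\leq\frac12u^2+|u|^3e^{|u|}$, the first bound follows.

For the second bound we may assume that $t<1/64$. Write $S_t-S_0=\nabla^*X$, where $X$ is the net current. It vanishes on every edge whose clock has not rung. Let $\mathcal{X}$ be the set of integer fields $x$ such that every self-avoiding path of $r$ steps from $a$ has fewer than $r/2$ edges in $\supp x$. A union bound gives $P(X\notin\mathcal{X})\leq8^rt^{r/2}$.

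Let $F=B(a,r-1)$, which does not contain $b$, and let $\mathcal{S}=\{(\nabla^*x)|_F:x\in\mathcal{X}\}$. Suppose that $\nabla^*(x'-x)=\delta_a$ on $F$ for some $x,x'\in\mathcal{X}$. The net inflows over a finite connected component of $\supp(x'-x)$ sum to zero, so the component of $a$ leaves $F$. It therefore contains a self-avoiding path of $r$ steps from $a$. This path lies in $\supp x\cup\supp x'$, which is impossible. Thus $\mathcal{S}$ and $\mathcal{S}+\delta_a$ are disjoint. We split the sum defining $\BC$ over $\mathcal{S}$ and its complement, and apply the Cauchy--Schwarz inequality to each part. This gives $\rho_t(a,b)\leq2\sqrt{P(X\notin\mathcal{X})}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_rotor}}\\
Here $S_t=S_0+\nabla^*X$. The $X_e$ are independent copies of $Z=N_1-N_2$, where $N_1$ and $N_2$ are independent Poisson variables of mean $t/2$. Let $p$ be the pmf of $Z$, and put $A_m=2N_m/t-1$. The identity $nP(N_m=n)=\frac t2P(N_m=n-1)$ gives
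\begin{gather}
\alpha\eqdef\frac{p(Z-1)}{p(Z)}-1=E[A_1|Z],\qquad\beta\eqdef\frac{p(Z+1)}{p(Z)}-1=E[A_2|Z], \nonumber\\
\alpha-\beta=2Z/t,\qquad\alpha+\beta=-E[A_1A_2|Z]. \nonumber
\end{gather}
Therefore $\|\beta\|_{L^2}\leq t^{-1/2}+t^{-1}$, and $E|\beta|^3\leq E|A_2|^3\leq Ct^{-3/2}$ for $t\geq1$. We also have
\begin{align}
\label{eq_sqrt}
4(\sqrt{1+u}-1)^2\leq u^2+3|u|^3\qquad(u\geq-1),
\end{align}
because $4(1+\sqrt{1+u})^{-2}$ is convex on $[-1,0]$ and at most $1$ for $u\geq0$. Hence
\begin{align}
I_d(p)=4E\bigl[(\sqrt{1+\beta}-1)^2\bigr]\leq(1+Ct^{-1/2})/t. \nonumber
\end{align}
Theorem \ref{th_power} and Proposition \ref{prop_upper} now give the two bounds on $\rho_t$.

Theorem \ref{th_stam} gives $\limsup t\,I_d(S_t;g)\leq\mathcal{E}(g)$. For any finitely supported $\bar f$, the choice $f=\bar f/(2t)$ in (\ref{eq_chernoff}) gives $\liminf t\,I_d(S_t;g)\geq2\ip{\bar f}g-\|\nabla\bar f\|^2$. By the Dirichlet principle, the supremum over $\bar f$ is $\mathcal{E}(g)$. \hfill$\square$

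\medskip
\noindent\textbf{Proof of Theorem \ref{th_sep}}\\
Only the lower bound remains. We shall reveal most of the randomness, so that the rest is an $\eps$-current on a coarser lattice. The device of leaving the swap of two tagged particles unrevealed goes back at least to Morris \cite{morris}. We use three standard facts.
\begin{enumerate}
\item[(F1)] The walk that crosses each edge at rate $1$ has transition probabilities $P_s(x,y)=(4\pi s)^{-1}e^{-|x-y|_2^2/(4s)}+O(s^{-3/2})$ \cite[Chapter 2]{ll}. For $u\leq t$, it moves farther than $u$ before time $t$ with probability at most $4e^{-u^2/(8t)}$.
\item[(F2)] In the exclusion process with a deterministic initial state, the occupations of two distinct sites at a given time are negatively correlated \cite[Chapter VIII, Proposition 1.7]{liggett}.
\item[(F3)] Given $\delta>0$ and a finite range of dependence, a $\{0,1\}$-valued field on the edges of $\Z^2$ with that range dominates an independent Bernoulli$(1-\delta)$ field, provided that all its marginals are close enough to $1$ \cite{lss}.
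\end{enumerate}
Choose $\eps\leq\eps_0$ so that the exponent in Theorem \ref{th_power} is at most $\gamma$. Choose $\delta>0$ and an integer $N$ with $8\delta+8/\sqrt N\leq\eps$. For large $t$, put
\begin{align}
m=2\lfloor(\log t)^{0.3}\rfloor,\qquad k=m^2,\qquad K=\bigl\lfloor\sqrt{t\log k}/20\bigr\rfloor. \nonumber
\end{align}
All estimates below are uniform in $a$, $b$ and $S_0$.

\emph{Step 1: hubs.}
Tile $\Z^2$ by $K\times K$ \emph{cells}, which we regard as the vertices of a coarse square lattice. Since $r\geq t>3K$, the cells $\bar a$ and $\bar b$ of $a$ and $b$ are distinct and not adjacent. In every cell, fix an ordered list of at least $\sqrt t$ squares of size $m\times m$, called \emph{candidates}, such that no edge of $\Z^2$ touches two candidates. We arrange that the first candidate of $\bar a$ contains $a$ and the first candidate of $\bar b$ contains $b$.

A permutation $\sigma$ of a candidate is a product of at most $m^2$ transpositions. Hence it is the product of a nonempty word of at most $4m^3$ swaps along internal edges. Fix one such word for each $\sigma$. Consider the event that the rings during $(t-1,t]$, on all the edges touching the candidate, spell exactly this word. Its probability is at least
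\begin{align}
e^{-4m^2}/(4m^3)!\geq t^{-1/4}, \nonumber
\end{align}
because $m^3\log m=o(\log t)$. By restricting the time of the first ring, we shrink these disjoint events so that each has probability exactly $t^{-1/4}$. Call the candidate \emph{mixing} if one of them occurs. A mixing candidate is isolated during $(t-1,t]$, and its content undergoes a uniformly random permutation.

The \emph{hub} of a cell is its first mixing candidate, if there is one. From now on we condition on the event $H$ that the first candidates of $\bar a$ and $\bar b$ are mixing. We have $P(H)\geq t^{-1/2}$. Different candidates remain independent, and each cell has a hub with probability $1-o(1)$.

\emph{Step 2: hidden coins.}
During $(1,t-1]$, we generate the swaps by clocks of rate $2$, with a fair coin at each ring deciding whether the swap takes place. The \emph{wire} of a site is the trajectory of its content, traced backward from time $t-1$ to time $0$. Each wire is a random walk as in (F1), and any set of wires evolves as an exclusion process.

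Divide the $k$ sites of each hub, by a fixed rule, into four equal parts, one for each incident coarse edge. A coarse edge between two cells with hubs then owns $k/4$ \emph{red} wires from one hub and $k/4$ \emph{blue} wires from the other.

Go backward from time $t-1$ to time $1$. Whenever a ring joins an unmatched red wire and an unmatched blue wire of the same coarse edge, match the two wires and \emph{hide} the coin of that ring. Reversing a hidden coin exchanges the earlier parts of these two wires. It changes neither the other wires nor the set of hidden coins. Hence the hidden coins are independent and fair, conditionally on their locations, the clocks and all the other coins. These data determine every unmatched wire, and the unordered pair of trajectories of every matched pair.

Call a matched pair \emph{effective} if its wires end, at time $0$, at sites where $S_0$ has different values. The coin of an effective pair decides which of the two hubs receives the particle. Call a coarse edge \emph{good} if both of its cells have hubs, all its wires stay within distance $80K$ of these cells, and it has at least $N$ effective pairs. Goodness does not depend on the hidden coins. On the coarse lattice, its range of dependence is bounded by an absolute constant.

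\emph{Step 3: a meeting estimate.}
Let $\tau$ be large. Suppose that $n$ red and $n$ blue wires lie in a square of side at most $\sqrt\tau$, where $n^2\geq\log\tau$. We claim that, with probability at least an absolute constant $c_0$, a ring joins one of the red wires to one of the blue wires within time $\tau$.

Until a red and a blue wire first become neighbors, the two colors use disjoint edges and evolve independently. So let $\mathcal{R}_s$ and $\mathcal{B}_s$ be independent exclusion processes with these initial sets, and let
\begin{align}
T\eqdef\int_{\tau/2}^{\tau-1}\#(\mathcal{R}_s\cap\mathcal{B}_s)\,\mathrm{d}s. \nonumber
\end{align}
By (F1), $E[T]\geq cn^2$. Put $\lambda_s(x)=P(x\in\mathcal{R}_s)$. Then $\sum_x\lambda_s(x)=n$, and $\lambda_s\leq Cn/\tau$ for $s\geq\tau/2$. For $s<u$, the Markov property and (F2) give
\begin{align}
P(x\in\mathcal{R}_s,\,y\in\mathcal{R}_u)=\sum_{x'}P(x,x'\in\mathcal{R}_s)P_{u-s}(x',y)\leq\lambda_s(x)\bigl(P_{u-s}(x,y)+\lambda_u(y)\bigr). \nonumber
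\end{align}
The same holds for $\mathcal{B}$. Multiplying the two bounds and summing over $x$ and $y$, we get
\begin{align}
E[T^2]\leq C\int_{\tau/2}^\tau\int_s^\tau\frac{n^2}\tau\Bigl(\frac1{1+u-s}+\frac{n^2}\tau\Bigr)\mathrm{d}u\,\mathrm{d}s\leq Cn^2(\log\tau+n^2)\leq Cn^4. \nonumber
\end{align}
Hence $P(T>0)\geq c$. If $T>0$, the two colors become neighbors before time $\tau-1$. From that moment, with probability bounded below, the edge between the two wires rings within unit time and before the six other edges touching them. This proves the claim.

\emph{Step 4: a coarse edge is good with probability $1-o(1)$.}
Condition on the positions of its two hubs. By (F1), the probability that one of its wires moves farther than $80K$ is $O(1/k)$.

Fix integers $N'$ and $J$, and let $\tau=t/(2J)$. Consider $J$ consecutive rounds of length $\tau$ in backward time, the first of which starts after a time $t/4$. Fix a square $\Sigma$ of side $\lfloor\sqrt\tau\rfloor$ in one of the two cells. By (F1), a given wire lies in $\Sigma$ at the start of a given round with probability at least
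\begin{align}
cJ^{-1}e^{-8K^2/t}\geq cJ^{-1}k^{-0.02}. \nonumber
\end{align}
By (F2), the number of wires of one color in $\Sigma$ has variance at most its mean. Let $n=\lceil k^{0.9}\rceil$. With probability $1-o(1)$, the square $\Sigma$ contains at least $2n$ wires of each color at the start of every round. For large $t$, we have $n\geq N'$ and $n^2\geq\log t$.

Suppose that a round starts with $2n$ wires of each color in $\Sigma$ and with fewer than $N'$ matched pairs. Apply Step 3 to $n$ unmatched wires of each color. With conditional probability at least $c_0$, a ring joins two of them. Either they are matched at that ring, or one of them was matched earlier in the round. In both cases the round produces a new pair. Therefore
\begin{align}
P(\text{fewer than }N'\text{ pairs are matched})\leq P\bigl(\mathrm{Bin}(J,c_0)<N'\bigr)+o(1). \nonumber
\end{align}

Now condition on everything after time $1$, and take a matched pair that occupies $x$ and $y$ at time $1$. An $R_0\times R_0$ square containing $x$ has a site $x'$ with $S_0(x')\neq S_0(y)$. Fix a word of at most $4R_0$ swaps inside this square whose product exchanges $x$ and $x'$ and fixes all other sites. With probability at least $c_{R_0}$, the rings during $(0,1]$ on the edges touching the square or $y$ spell exactly this word. The pair is then effective.

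Different wires occupy different sites. Among $N'$ pairs we can therefore choose at least $cN'/R_0^2$ for which these sets of edges are disjoint, and the corresponding events are independent. We take $N'$ large, then $J$ large, and then $t$ large. This makes the probability of goodness as close to $1$ as we wish.

\emph{Step 5: reduction to Theorem \ref{th_power}.}
By (F3), for large $t$ there are independent Bernoulli$(1-\delta)$ variables $\chi_e$ on the coarse edges such that $\chi_e=1$ only if $e$ is good. We generate them from the set of good edges and fresh randomness.

Reveal $\chi$, the set of mixing candidates, the locations of the hidden coins, and all clocks and coins, with two exceptions:
\begin{itemize}
\item the rings during $(t-1,t]$ on the edges touching hubs;
\item the coins of the first $N$ effective pairs of each coarse edge with $\chi_e=1$.
\end{itemize}
Let $\mathcal{G}$ be the resulting $\sigma$-field. Given $\mathcal{G}$, the configuration $S_t$ is deterministic outside the hubs. The numbers of particles in the hubs form a deterministic field plus $\bar S=\nabla^*X$ on the coarse lattice. Here the $X_e$ are independent, with pmf $p_e=\mathrm{Bin}(N,\frac12)$ if $\chi_e=1$ and $p_e=\delta_0$ otherwise. Given these numbers, the arrangements within the hubs are independent and uniform.

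A unimodal pmf satisfies $I_d(p)\leq4\sum_n|p(n+1)-p(n)|=8\max_np(n)$. Hence $E[I_d(p_e)]\leq8\delta+8/\sqrt N\leq\eps$, so $X$ is an $\eps$-current with random pmfs.

Let $F$ be a finite union of cells that contains $a$ and $b$. In the conditional Bhattacharyya coefficient of $S_t|_F$ and $(S_t+\delta_a-\delta_b)|_F$, we first sum over the arrangements. The hubs of $\bar a$ and $\bar b$ each contribute a factor of the form
\begin{align}
\binom{k-1}l\bigg/\sqrt{\binom kl\binom k{l+1}}=\frac{\sqrt{(k-l)(l+1)}}k\geq k^{-1/2},\qquad0\leq l<k, \nonumber
\end{align}
and every other hub contributes $1$. The conditional coefficient is therefore at least $k^{-1}$ times $\rho_{\bar S}(\bar a,\bar b)$ computed given $(p_e)$. We average over $\mathcal{G}$, use the concavity of $\BC$, and apply Theorem \ref{th_power}. For large $t$, this gives
\begin{align}
\rho_t(a,b)\geq P(H)\,\frac1{2k}\,|\bar a-\bar b|^{-\gamma}\geq t^{-1}r^{-\gamma}, \nonumber
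\end{align}
where $|\bar a-\bar b|\leq r$ is the distance in the coarse lattice. \hfill$\square$

\section{Examples}
We list what Theorem \ref{th_power} gives for some identically distributed currents.

\subsection{Uniform distribution on $N$ consecutive integers}
\begin{itemize}
\item DFI: $I_d(p)=8/N$.
\item correlator: $\rho_S(a,b)\geq\frac12r^{-(1+o(1))/(\pi N)}$ as $N\to\infty$.
\end{itemize}

\subsection{Geometric distribution $p(n)=q(1-q)^n$, $n\geq0$}
\begin{itemize}
\item DFI: $I_d(p)=8(1-\sqrt{1-q})$.
\item correlator: $\rho_S(a,b)\geq\frac12r^{-(1+o(1))q/(2\pi)}$ as $q\to0$.
\end{itemize}

\subsection{Poisson distribution with mean $\lambda$}
\begin{itemize}
\item DFI: $I_d(p)=4E[(\sqrt{X_e/\lambda}-1)^2]\leq(1+C\lambda^{-1/2})/\lambda$ for $\lambda\geq1$, by (\ref{eq_sqrt}).
\item correlator: $\rho_S(a,b)\geq\frac12r^{-(1+o(1))/(8\pi\lambda)}$ as $\lambda\to\infty$.
\end{itemize}

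\subsection{Any distribution on the even integers}
\begin{itemize}
\item DFI: $I_d(p)=8$, so the theorem does not apply.
\item correlator: $\rho_S(a,b)=0$, by parity. Thus a large variance or a large entropy cannot replace a small DFI.
\end{itemize}

\section{Conclusion}
For independent currents of small DFI on the square lattice, the matrix form of Stam's inequality holds with an asymptotically optimal constant, and the fidelity correlator is bounded below by a power of the distance. Consequently, the rotor model and the symmetric exclusion process, the latter under the initial condition of Theorem \ref{th_sep}, pass from exponential to algebraic decay in finite time.

Our thresholds are far from optimal, and we do not describe the transition itself. For the exclusion process we have only placed the exponent between $1/(8\pi t)$ and a quantity that tends to zero, and we expect its true order to be $1/t$. Another open problem is whether $-\log\rho_S(g)\leq C\eps\,\mathcal{E}(g)$ holds for every transfer $g$.

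\end{document}
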